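# DESIGN OF EXPERIMENTS UNDER CONSTRAINTS: AN ELEMENTARY PROOF OF THE EQUIVALENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## PREFACE

Gaivoronski and Fedorov (1984) characterized optimal designs under $l$ integral constraints by means of Lagrange multipliers. This paper gives a short, self-contained proof of their result. The assumptions are a compact design region, continuous regression and cost functions, a convex criterion with a directional derivative of integral form, and the existence of a strictly feasible design. The proof minimizes a penalized cost over designs with at most $l+1$ points and differentiates in one direction. It needs no separation, minimax or duality theorem, and no topology on measures. Two examples show that the original bound of $l$ supporting points for the linearized problem must be $l+1$, and that strict feasibility cannot simply be omitted.

## CONTENTS

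- Introduction
- Optimality of Approximate Designs
- References

## INTRODUCTION

An experiment often has to respect several budgets at once, such as money, time and risk. One then wants a test of optimality that can be checked at each point of the design region, as the test of Kiefer and Wolfowitz (1960) can be when there are no budgets.

Consider the regression model

$$y_i=\vartheta^Tf(x_i)+\varepsilon_i,\qquad x_i\in X\subset R^k,\quad f(x)\in R^m,$$

with uncorrelated errors of zero mean and equal variance. An approximate *design* is a Borel probability measure $\xi$ on $X$. Its information matrix and its vector of excess costs are

$$M(\xi)=\int_X f(x)f^T(x)\,\xi(dx),\qquad \Phi(\xi)=\int_X\varphi(x)\,\xi(dx)\in R^l .$$

Given a criterion $\Psi$, a design is *optimal* if it solves the problem

$$\min_{\xi\in\Xi}\Psi[M(\xi)],\qquad \Xi=\{\xi:\Phi(\xi)\le0\}.\tag{1}$$

Vector inequalities are read componentwise.

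The main result of Gaivoronski and Fedorov (1984) consists of their Theorem 3 and the test that follows from it, their inequality (10) and Theorem 4. Under conditions (a)–(f) below, a feasible design is optimal exactly when its sensitivity function can be made nonnegative on $X$ by adding a nonnegative combination of the functions $\varphi_j$. The sum then vanishes at the supporting points. Cook and Fedorov (1995) survey the subsequent theory.

The difficulty lies in a duality theorem for linear problems over measures, which the original paper quotes from Ermoliev, Gaivoronski, and Nedeva (1983). The shortest standard proof of that theorem known to us has four parts:

1. Show that the vectors of moments of all designs form a compact convex set.
2. Separate this set from a shifted orthant.
3. Use strict feasibility to show that the separating hyperplane is not vertical.
4. Apply a theorem of Carathéodory or Richter type to obtain a solution with few points.

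For the general theory, see Shapiro (2001) and de Klerk and Laurent (2018). Recent treatments use similar tools. Schmid et al. (2026), who allow more general constraints, obtain optimal designs from Prohorov's theorem and bound their support by approximation and Carathéodory's theorem. Halaseh, Magron, and Skomra (2026) treat polynomial moment problems through Tchakaloff's theorem and conic duality.

The proof below reverses the order and restricts the number of points *first*. The problem is then finite-dimensional, and the multipliers are given by a formula. A single inequality, (5), yields the existence of a solution, the bound on its support, the equality of the primal and dual values, and the existence of multipliers. Parts 1 and 2 disappear, part 3 becomes a one-line estimate, and only one elimination step remains of part 4. The only outside facts used are sequential compactness in Euclidean space, the attainment of a minimum on a compact set, and the existence of a nonzero solution of $l+1$ homogeneous equations in $l+2$ unknowns.

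The individual devices are classical. Obtaining multipliers from a quadratic penalty goes back to Beltrami (1969) and McShane (1973), the closest predecessors in method (see also Haeser and Santos 2025). The elimination of a point is the usual step in the proof of Carathéodory's theorem. Differentiation towards a one-point design is the standard argument of design theory (Whittle 1973), and bounding multipliers by means of a strictly feasible point is standard in convex programming. The contribution here is their combination on designs with $l+1$ points, which we have not seen elsewhere. All four theorems of the original paper are proved, in their original order and with the corrections noted at Theorem 3.

## OPTIMALITY OF APPROXIMATE DESIGNS

Let $\xi^*\in\Xi$ be the design to be tested. The following conditions will be used.

(a) $X$ is compact.

(b) $f$ and $\varphi$ are continuous on $X$.

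(c) $\Psi$ is convex, with values in $R\cup\{+\infty\}$.

(d) There is a design $\xi^0$ with $\Phi(\xi^0)<0$.

(e) $\Psi[M(\xi^*)]$ is finite, and there is a function $\psi(x,\xi^*)$ such that, for every $\xi\in\Xi$, as $\alpha\downarrow0$,

$$\Psi[(1-\alpha)M(\xi^*)+\alpha M(\xi)]=\Psi[M(\xi^*)]+\alpha\int_X\psi(x,\xi^*)\,\xi(dx)+o(\alpha).$$

(f) $\psi(x,\xi^*)$ is continuous in $x$.

These are the original conditions, except that (d) is slightly weaker and (e) is stated at $\xi^*$, the only design at which it is used. Condition (f) is our reading of the continuity hypothesis in the original Theorem 3. The remark after Theorem 4 shows that it follows from the others.

For a continuous function $g$ on $X$, put

$$G(\xi)=\int_Xg(x)\,\xi(dx),\qquad d(u)=\min_{x\in X}\,[g(x)+u^T\varphi(x)].$$

Integration gives

$$d(u)\le G(\xi)+u^T\Phi(\xi)\le G(\xi)\qquad\text{for all }u\ge0,\ \xi\in\Xi.\tag{2}$$

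**LEMMA.** *Let $X$ be compact, let $g$ and $\varphi$ be continuous, and let $\Xi$ be nonempty. Then there is a design $\eta\in\Xi$ with at most $l+1$ supporting points such that*

$$G(\eta)=\min_{\xi\in\Xi}G(\xi)=\sup_{u\ge0}d(u).\tag{3}$$

*Under (d), the supremum is attained.*

*Proof.* Write $v_+$ for the componentwise positive part of a vector $v$, and $|v|$ for its Euclidean norm. For $s=1,2,\dots$, let $\eta_s$ minimize

$$F_s(\xi)=G(\xi)+\frac s2\,|\Phi(\xi)_+|^2$$

over all designs, feasible or not, with at most $l+1$ points. A minimizer exists because the points and weights range over a compact set on which $F_s$ is continuous.

No design with $l+2$ points does better. Indeed, if it has points $x_i$ and weights $p_i>0$, the $l+1$ equations

$$\sum_i h_i=0,\qquad \sum_i h_i\varphi(x_i)=0$$

have a nonzero solution, whose sign can be chosen so that $\sum_i h_ig(x_i)\le0$. Some $h_i$ is negative. Replace $p_i$ by $p_i+th_i$, and increase $t$ from zero until a weight vanishes. This removes a point, preserves $\Phi$, and does not increase $G$.

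Hence, if $\delta_x$ is the design concentrated at any $x\in X$, the function $F_s((1-\alpha)\eta_s+\alpha\delta_x)$ of $\alpha\in[0,1]$ is smallest at $\alpha=0$. Its derivative there is therefore nonnegative:

$$g(x)-G(\eta_s)+u_s^T[\varphi(x)-\Phi(\eta_s)]\ge0,\qquad\text{where } u_s=s\,\Phi(\eta_s)_+\ge0 .\tag{4}$$

Since $u_s^T\Phi(\eta_s)=s|\Phi(\eta_s)_+|^2$, this says that

$$d(u_s)\ge G(\eta_s)+s\,|\Phi(\eta_s)_+|^2 .\tag{5}$$

Together with (2), it gives, for every $\xi\in\Xi$,

$$s\,|\Phi(\eta_s)_+|^2+u_s^T[-\Phi(\xi)]\le G(\xi)-G(\eta_s)\le2\max_X|g|.\tag{6}$$

Both terms on the left are nonnegative, so $\Phi(\eta_s)_+\to0$. Pass to a subsequence along which the points and weights of $\eta_s$ converge. The limit design $\eta$ is feasible and has at most $l+1$ points. By (5), $G(\eta)\le\sup_{u\ge0}d(u)$, and now (2) gives (3).

Under (d), inequality (6) with $\xi=\xi^0$ shows that $u_s$ is bounded. Along a further subsequence, $u_s\to u^*\ge0$. Letting $s\to\infty$ in $g(x)+u_s^T\varphi(x)\ge G(\eta_s)$, for each fixed $x$, gives $d(u^*)\ge G(\eta)$. ∎

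The four theorems now follow quickly. The first is not needed for the other three.

**THEOREM 1.** *Under (a) and (b), for every design $\xi$ there is a design $\eta$ with at most $m(m+1)/2+l+1$ supporting points such that $M(\eta)=M(\xi)$ and $\Phi(\eta)=\Phi(\xi)$.*

*Proof.* Let $w_1,\dots,w_r$, with $r=m(m+1)/2+l$, be the functions $f_if_j-M_{ij}(\xi)$ for $i\ge j$, together with the functions $\varphi_j-\Phi_j(\xi)$. Apply the Lemma with these as the constraint functions and with $g=-\sum_j w_j$. The design $\xi$ is feasible and $G(\xi)=0$. We obtain a design $\eta$ with at most $r+1$ points for which the numbers $\int w_j\,d\eta$ are nonpositive and have a nonnegative sum. They are therefore all zero. ∎

**THEOREM 2.** *Let (a)–(c) hold.*

I. *A design $\xi^*\in\Xi$ satisfying (e) is optimal if and only if*

$$\int_X\psi(x,\xi^*)\,\xi(dx)\ge0\qquad\text{for all }\xi\in\Xi.\tag{7}$$

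II. *The optimal designs form a convex set.*

*Proof.* This is the usual argument. If $\xi^*$ is optimal, then (7) follows from (e), because $(1-\alpha)\xi^*+\alpha\xi$ is feasible. Conversely, convexity and (e) give

$$\Psi[M(\xi)]-\Psi[M(\xi^*)]\ge\int_X\psi(x,\xi^*)\,\xi(dx),$$

so (7) implies optimality. Finally, the optimal designs form a sublevel set of a convex function on the convex set $\Xi$. ∎

From now on take $g(x)=\psi(x,\xi^*)$ in the definitions of $G$ and $d$, and write

$$q(x,u,\xi^*)=\psi(x,\xi^*)+u^T\varphi(x).$$

**THEOREM 3.** *Under (a), (b), (d) and (f), the following statements hold.*

1. *Both extrema below are attained, and*

$$\min_{\xi\in\Xi}\int_X\psi(x,\xi^*)\,\xi(dx)=\max_{u\ge0}\,\min_{x\in X}\,q(x,u,\xi^*).\tag{8}$$

2. *If $\bar\xi$ solves the left-hand problem and $\bar u$ solves the right-hand problem, then every supporting point of $\bar\xi$ minimizes $q(x,\bar u,\xi^*)$ over $X$, and $\bar u_j\Phi_j(\bar\xi)=0$ for every $j$.*

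3. *The left-hand problem has a solution with at most $l+1$ supporting points.*

*Proof.* Statements 1 and 3 are the Lemma. For statement 2, observe that

$$0=G(\bar\xi)-d(\bar u)=\int_X[q(x,\bar u,\xi^*)-d(\bar u)]\,\bar\xi(dx)+\sum_{j=1}^l\bar u_j[-\Phi_j(\bar\xi)].$$

All terms on the right are nonnegative, so all are zero. The integrand is continuous and nonnegative, and hence vanishes on the support of $\bar\xi$. ∎

*Remark.* The printed form of this theorem needs two corrections. It gives $l$ points in statement 3, which is false (Example 1). It also lists only (a)–(c) and continuity as hypotheses, although the standing condition (d) is needed for the maximum to exist (Example 2). Without (d), the Lemma still proves statement 3, and statement 1 with a supremum in place of the maximum.

**THEOREM 4 (the equivalence theorem).** *Under (a)–(f), the design $\xi^*\in\Xi$ is optimal if and only if there is a vector $u^*\ge0$ such that*

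$$q(x,u^*,\xi^*)\ge0\qquad\text{for all }x\in X.\tag{9}$$

*For every such $u^*$, the function $q(x,u^*,\xi^*)$ is zero on the whole support of $\xi^*$, and $u_j^*\Phi_j(\xi^*)=0$ for every $j$.*

*Proof.* By Theorem 2, optimality means that the left side of (8) is nonnegative. The existence of $u^*$ means that the right side is nonnegative. This proves the equivalence.

Taking $\xi=\xi^*$ in (e) gives $G(\xi^*)=0$. If (9) holds, then (2) gives $0\le d(u^*)\le G(\xi^*)=0$. Thus $\xi^*$ and $u^*$ solve the two problems in (8), with common value zero, and statement 2 of Theorem 3 applies. ∎

In particular, $q(x,u^*,\xi^*)$ has a zero in every set of positive $\xi^*$-measure, which is the original Theorem 4. There is no need to discard inactive constraints first.

*Remark.* Condition (f) follows from (a), (b), (d) and (e). By (e), the integral $\int\psi\,d\xi$ depends on $\xi\in\Xi$ only through $M(\xi)$. It is affine in $\xi$, so it equals $L[M(\xi)]$ for some affine function $L$ on the symmetric matrices. By (d), the design $(1-\epsilon)\xi^0+\epsilon\delta_x$ is feasible for small $\epsilon>0$. Applying the identity to this design and to $\xi^0$ gives $\psi(x,\xi^*)=L[f(x)f^T(x)]$, which is continuous.

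**Example 1.** The bound $l+1$ in Theorem 3 is sharp for every $l\ge1$. Take

$$X=\{0,1,\dots,l\},\qquad m=1,\qquad f(0)=0,\quad f(1)=\dots=f(l)=1,\qquad \Psi[M]=-\ln M,$$

and let $\varphi_j(x)=\mathbf 1\{x=j\}-1/(l+1)$ for $j=1,\dots,l$. If $p_j$ is the weight at the point $j$, then $M(\xi)=p_1+\dots+p_l$, and the constraints are $p_j\le1/(l+1)$ for $j\ge1$. The design with $p_1=\dots=p_l=1/(2l+2)$ is strictly feasible and has a finite value of $\Psi$.

The optimal design $\xi^*$ is uniform on $X$, and

$$\psi(x,\xi^*)=1-\frac{l+1}{l}f^2(x),\qquad \int_X\psi(x,\xi^*)\,\xi(dx)=1-\frac{l+1}{l}(p_1+\dots+p_l).$$

The only feasible minimizer of this integral is the uniform design, which has $l+1$ supporting points.

**Example 2.** Condition (d) cannot be omitted from Theorems 3 and 4. Take

$$X=[-1,1],\qquad f^T(x)=(1,x),\qquad \Psi[M]=M_{12},\qquad \varphi(x)=x^2 .$$

The only feasible design is $\xi^*=\delta_0$, so it is optimal. All conditions except (d) hold with $\psi(x,\xi^*)=x$, and the left side of (8) is zero. But for every $u\ge0$, the function $x+ux^2$ is negative just to the left of the origin. Hence the supremum in (3) is not attained, and no vector $u^*$ satisfies (9).
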